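\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,times,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp Limits of Sparse Recovery with Heavy-Tailed Projections\\ and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-sparse signal $\bx\in\mathbb{R}^{1\times N}$ is observed through $M$ measurements $\by=\bx\bS+\sigma\bxi$ with Gaussian noise. For a Gaussian design $\bS$, the minimax error is known together with its constant. Li and Zhang proposed $\alpha$-stable designs, found in simulations that they tolerate a great deal of noise, and left the analysis open.

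We determine the minimax error, in probability and up to a factor $1+o(1)$, in every $\ell_q$ with $0<q<\infty$, for any design with i.i.d.\ symmetric entries satisfying Feller's tail condition. This includes every symmetric law with finite nonzero variance and every symmetric stable law. The regime is $K\to\infty$, $K\le N^{1-c_0}$ and $K\log N\ll M\le N^{1/c_0}$, for a constant $c_0>0$. One formula covers all these designs. It compares the energy of a coordinate with $\log(N/K)$, after the contribution of each measurement has been capped at $\log(M/(K\log N))$. A polynomial-time algorithm that knows $K$, $\sigma$ and the law of the entries attains the formula.

In particular, the Gaussian squared error $2\sigma^2K\log(N/K)/M$ holds for every symmetric design of unit variance, with no higher moment. For stable designs with $\alpha<2$, both the rate and the constant change. If also $K\ge N^{c_0}$, we find the sharp signal strength for exact support recovery, and attain it in polynomial time.
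\end{abstract}

\section{Introduction}

Compressed sensing~\cite{Donoho,CRT} seeks a signal $\bx\in\mathbb{R}^{1\times N}$ with at most $K$ nonzero coordinates from $M$ linear measurements. With noise, the measurements are
\begin{align}\label{eq_model}
\by=\bx\bS+\sigma\bxi,\qquad\text{that is,}\qquad y_j=\sum_{i=1}^N x_is_{ij}+\sigma\xi_j,\quad j=1,\dots,M.
\end{align}
Here $\sigma>0$, the $\xi_j$ are i.i.d.\ $N(0,1)$, and the entries $s_{ij}$ of the design are i.i.d.\ copies of a variable $s$, independent of the noise. The signal is fixed before the design is drawn. We call $\bs_i=(s_{i1},\dots,s_{iM})$ the {\em signature} of coordinate $i$.

Li and Zhang~\cite{LZ} proposed to take $s$ to be $\alpha$-stable with small $\alpha$. Their decoder scans the coordinates one at a time and then iterates on the residuals. In their simulations it withstood additive noise that defeated linear programming and orthogonal matching pursuit with Gaussian designs. They explained this heuristically. The question behind their experiments is how small a signal can be found in noise when the design is heavy-tailed, and whether an efficient decoder can reach that limit. We answer both parts, with exact constants, for stable designs and for a much larger class.

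\subsection{The Designs and the Asymptotic Regime}

The law of $s$ is fixed and symmetric, with $\PP(s=0)<1$. We assume {\em Feller's condition}~\cite{Feller}:
\begin{align}\label{eq_F}
\limsup_{t\to\infty}\ \frac{t^2\,\PP(|s|>t)}{E\left(s^21\{|s|\le t\}\right)}<\infty. \tag{F}
\end{align}
The limit is $0$ when the variance is finite. It is $(2-\alpha)/\alpha$ when the tail is regularly varying with index $\alpha\in(0,2)$, for example when
\begin{align}\label{eq_tail}
\PP(|s|>t)\sim c_s\,t^{-\alpha},\qquad 0<\alpha<2.
\end{align}
The stable law with $E\cos(ts)=e^{-|t|^\alpha}$ satisfies (\ref{eq_tail}) with $c_s=\frac{2}{\pi}\Gamma(\alpha)\sin\frac{\pi\alpha}{2}$. No density is required.

We measure the size of a coefficient $t$, and of a vector $\bv$, by
\begin{align}\notag
\psi(t)=E\min\{t^2s^2,1\},\qquad \Psi(\bv)=\sum_i\psi(v_i).
\end{align}
Condition (\ref{eq_F}) says that there are $\kappa\in(0,1]$ and $t_0>0$ with
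\begin{align}\label{eq_kappa}
V(t):=E\left(t^2s^21\{|ts|\le1\}\right)\ \ge\ \kappa\,\psi(t),\qquad 0<t\le t_0.
\end{align}

All limits are taken as $N\to\infty$. For a constant $c_0\in(0,1)$, we assume
\begin{align}\label{eq_R}
K\to\infty,\qquad K\le N^{1-c_0},\qquad \frac{M}{K\log N}\to\infty,\qquad M\le N^{1/c_0}. \tag{R}
\end{align}
Two logarithms appear throughout:
\begin{align}\notag
L=\log\frac NK,\qquad \Lambda=\log\frac{M}{K\log N}.
\end{align}
Under (\ref{eq_R}) we have $L\asymp\log N$, $\Lambda\to\infty$ and $\Lambda=O(L)$.

\subsection{Main Results}

Define the capped square $\rho(z)=\min\{z^2/2,\ \Lambda\}$. The {\em capped energy} of coordinate $i$ at amplitude $u$ is
\begin{align}\label{eq_energy}
\En_i(u)=\sum_{j=1}^M\rho\left(us_{ij}/\sigma\right).
\end{align}
Its law does not depend on $i$, and we write $\En(u)$ for a generic copy. For $q>0$ put
\begin{align}\label{eq_risk}
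R=K\sup_{0<u\le\sigma}\ u^q\ \PP\left(\En(u)<L\right).
\end{align}

\begin{theorem}\label{thm_main}
Assume (\ref{eq_F}) and (\ref{eq_R}), and fix $q>0$ and $\epsilon\in(0,1)$. The suprema below are over all real signals with at most $K$ nonzero coordinates.
\begin{enumerate}
\item[(i)] If its parameter $\delta$ is small enough, Alg.~\ref{alg} satisfies
\[
\sup_{\bx}\ \PP\Big(\sum_i|\hat x_i-x_i|^q>(1+\epsilon)R\Big)\to0.
\]
It is given $K$, $\sigma$ and the law of $s$. Its number of real operations is polynomial in $N$ and $\log(2+\|\by\|_\infty/\sigma)$.
\item[(ii)] Over all estimators, efficient or not,
\[
\inf_{\hat\bx}\ \sup_{\bx}\ \PP\Big(\sum_i|\hat x_i-x_i|^q\ge(1-\epsilon)R\Big)\to1.
\]
\end{enumerate}
\end{theorem}

The second result concerns exact recovery of the support. Let $G(t)=-\log Ee^{-t^2s^2/2}$, and let $u_*$ be the smallest $u>0$ with
\begin{align}\label{eq_ustar}
\max_{0\le\lambda\le1}\left\{M\,G\Big(\frac u\sigma\sqrt{\lambda(1-\lambda)}\Big)-\log K-\lambda L\right\}=0.
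\end{align}
Let $\mathcal{X}(u)$ be the set of signals with at most $K$ nonzero coordinates, each of magnitude at least $u$.

\begin{theorem}\label{thm_exact}
Assume (\ref{eq_F}), (\ref{eq_R}) and $K\ge N^{c_0}$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] An algorithm with the inputs and running time of Theorem~\ref{thm_main} returns the support of $\bx$ with probability tending to one, uniformly over $\mathcal{X}((1+\epsilon)u_*)$.
\item[(ii)] For every estimator, the smallest probability of returning the support, over $\mathcal{X}((1-\epsilon)u_*)$, tends to zero.
\end{enumerate}
\end{theorem}

Both answers are explicit for the usual designs. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of unit rate.

\begin{corollary}\label{cor}
Assume (\ref{eq_R}), and also $K\ge N^{c_0}$ in the statements about $u_*$.
\begin{enumerate}
\item[(a)] If $Es^2=1$, then
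\[
R\sim K\left(\frac{2\sigma^2L}{M}\right)^{q/2},\qquad u_*\sim\sigma\,\frac{\sqrt{2\log K}+\sqrt{2\log N}}{\sqrt M}.
\]
\item[(b)] If (\ref{eq_tail}) holds and $\Lambda/L\to\tau>0$, then
\[
R\sim K\left(\frac{\sigma\sqrt{2L}}{(c_sM)^{1/\alpha}}\right)^q\ \sup_{v>0}\ v^q\,\PP\Big(\sum_{m\ge1}\min\{v^2\Gamma_m^{-2/\alpha},\tau\}<1\Big).
\]
\item[(c)] If (\ref{eq_tail}) holds and $\Lambda/L\to0$, then
\[
R\sim K\,(2\sigma^2\Lambda)^{q/2}\left(\frac{(2-\alpha)L}{2c_sM\Lambda}\right)^{q/\alpha}.
\]
\item[(d)] If (\ref{eq_tail}) holds, then
\[
u_*^\alpha\sim\frac{\sigma^\alpha}{c_s\Gamma(1-\alpha/2)M}\ \min_{0<\lambda<1}\frac{(1-\lambda)\log K+\lambda\log N}{\left(\lambda(1-\lambda)/2\right)^{\alpha/2}}.
\]
\end{enumerate}
\end{corollary}
\pf See Appendix~\ref{app_cor}.\eop

Part (a) shows that the two sharp constants known for Gaussian designs need only symmetry and a second moment, and that this remains true in polynomial time.

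With infinite variance, the error per coordinate has order
\begin{align}\notag
\sigma\,M^{-1/\alpha}\sqrt L\ \max\{1,L/\Lambda\}^{1/\alpha-1/2}.
\end{align}
The factor $M^{-1/\alpha}$ quantifies the tolerance to noise that Li and Zhang observed. It comes from the size of the signatures, so it is not a gain at equal measurement energy. The last factor is the price of placing that energy in a few measurements. The threshold $u_*$ has order $\sigma(L/M)^{1/\alpha}$. It exceeds the error per coordinate by the unbounded factor $\Lambda^{1/\alpha-1/2}$, whereas the two have the same order when the variance is finite.

\subsection{The Proposed Recovery Algorithm}

By dividing $\by$ and $\bx$ by $\sigma$, we take $\sigma=1$ from here on. Put $T=\sqrt{2\Lambda}$ and $n=\lfloor M/\Lambda\rfloor$. Define the scales $a$, $b$ and $h$ by
\begin{align}\label{eq_scales}
E\,\En(a)=M\Lambda\,\psi(a/T)=L,\qquad n\,\psi(b)=C_1\log N,\qquad h=N^{-C_0}.
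\end{align}
The constants $C_0$ and then $C_1$ are chosen large, depending on $c_0$ and the law of $s$. We use the grids
\begin{align}\notag
\mathcal{U}_1=h\mathbb{Z}\cap[-t_0/2,t_0/2],\qquad \mathcal{U}_2=(a/L)\mathbb{Z}\cap[-2b,2b].
\end{align}
Split the measurements into sets $J_0,J_1$ of size $n$ and a set $J_2$ of size $M-2n$.

The algorithm uses two statistics of a residual vector $\br$. The \textbf{cosine estimator} on the measurements $J$ and the grid $\mathcal{U}$ is
\begin{align}\label{eq_cos}
\hat u_i(\br,J,\mathcal{U})=\underset{u\in\mathcal{U}}{\text{argmax}}\ \sum_{j\in J}\cos(r_j-us_{ij}).
\end{align}
The \textbf{capped gain} of giving coordinate $i$ the value $u$ is
\begin{align}\label{eq_gain}
g_i(u)=\sum_{j\in J_2}\left\{\rho(r_j)-\rho(r_j-us_{ij})\right\}.
\end{align}

\begin{algorithm}[h]{\small
\textbf{Input:} $\by$, $\bS$, $K$, the scales (\ref{eq_scales}), and $\delta\in(0,1/2]$.\\

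\textbf{Iterations:} Start with $\bx^0=0$ and $\theta=1+\max_{j\in J_0}|y_j|/h$. While $\theta\ge1$, do the following. Put $\br=(\by-\bx^0\bS)/\theta$. Add $\theta\,\hat u_i(\br,J_0,\mathcal{U}_1)$ to $x_i^0$ for every $i$. Keep the $K$ entries of $\bx^0$ of largest magnitude, set the others to zero, and halve $\theta$.\\

\textbf{Pilot:} Put $\br=\by-\bx^0\bS$ and $\tilde x_i=x_i^0+\hat u_i(\br,J_1,\mathcal{U}_1)$. Replace $\tilde x_i$ by zero if $|\tilde x_i|\le b$.\\

\textbf{Detection:} Put $\br=\by-\tilde\bx\bS$. Select $i$ if $\tilde x_i\ne0$ or $\max_{u\in\mathcal{U}_2}g_i(u)\ge(1+\delta)L$.\\

\textbf{Estimation:} Output $\hat x_i=\tilde x_i+\hat u_i(\br,J_2,\mathcal{U}_2)$ if $i$ is selected, and $\hat x_i=0$ otherwise.
}\caption{Recovery by cosine scans and capped gains.}\label{alg}
\end{algorithm}

There are $O(\log N+\log(2+\|\by\|_\infty))$ iterations, and both grids have polynomial size (for $\mathcal{U}_2$, see Lemma~\ref{lem_energy}). This gives the stated running time. The degree of the polynomial depends on $c_0$ and the law of $s$.

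\section{Intuition}

This section is heuristic, and the proofs do not rely on it.

\subsection{Why Is the Energy Capped?}

Suppose that $x_i=u$ and that all other coordinates are known. Then measurement $j$ supplies about $(us_{ij})^2/2$ nats of evidence for $x_i\ne0$. The prior odds against any given coordinate are $N/K$. So one expects detection when $u^2\|\bs_i\|^2/2>L$.

The other coordinates are not known, however. Those that escape detection leave large residuals in a fraction of the measurements, which is roughly $e^{-\Lambda}$. A large residual therefore has probability about $e^{-\Lambda}$ even when $x_i=0$, and explaining it is worth at most $\Lambda$ nats. This leads to the rule $\En_i(u)>L$. The worst signal has $K$ equal coordinates, with the amplitude chosen to maximize the cost of those that are missed. That is formula (\ref{eq_risk}).

The cap is a collective effect of the undetected coordinates. A lower bound that treats one coordinate and reveals all the others cannot find its value. Sec.~\ref{sec_lower} therefore studies the joint posterior distribution.

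\subsection{Why the Cosine?}

When $\alpha<2$, a constant fraction of the signatures have almost all their energy in one measurement. If $N\gg M$, many pairs of signatures are thus nearly parallel, and the usual restricted eigenvalue analysis of the normalized design is not available. The cosine is bounded, so no single measurement can dominate (\ref{eq_cos}). Its expectation also factorizes over the coordinates. The other coordinates only multiply the expected objective by a constant, and its maximum stays at the true value.

\subsection{Why Is Exact Recovery Different?}

Exact recovery is decided by the least favorable coordinates. With heavy tails, these are the rare ones whose signatures contain no very large entry. The cap does not affect them, and this is why $\Lambda$ is absent from (\ref{eq_ustar}).

\section{Earlier Work}

For Gaussian designs, the minimax rates of sparse regression were found in~\cite{YZ,RWY}. Su and Cand\`es~\cite{SC} obtained the constant $2\sigma^2KL/M$ in probability and attained it with SLOPE. Guo, Ghosh, Weng and Maleki~\cite{GGWM} treated the expected risk. SLOPE adapts to $K$ and needs only $K/N\to0$, so for Gaussian designs it has two advantages over Alg.~\ref{alg}. The Gaussian threshold for exact recovery goes back to~\cite{GJWY,JJ}. Ndaoud and Tsybakov~\cite{NT} reached it in polynomial time by computing a pilot estimate on one part of the sample and testing coordinates on the rest. We borrow that plan.

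Work on heavy-tailed designs in high dimension has mostly aimed at the Gaussian rate under moment conditions; see~\cite{LN,ZZZW}. Lecu\'e and Mendelson~\cite{LM} showed that $\ell_1$ minimization succeeds with the optimal order of measurements when the entries have about $\log N$ well-behaved moments, and that it can fail with fewer. In fixed dimension, the rate $M^{-1/\alpha}$ for designs of infinite variance is classical~\cite{DKL,DW}. Wang, Wainwright and Ramchandran~\cite{WWR} gave necessary conditions showing that sparsifying a design can lose information at equal energy, which is close in spirit to our cap. We know of no earlier minimax rate for high-dimensional sparse regression with an infinite-variance design, and no earlier sharp constant under two moments.

Several ingredients have precedents. Coordinate scans with iteration on residuals appear in~\cite{LZ,BIR}, and iterated hard thresholding in~\cite{BD}. Averages of cosines were used to estimate norms from stable projections in~\cite{KNW,Lopes}. The capped square is the loss of Huber's skipped mean~\cite{Huber}. Our lower bound is related to the information-density bounds of~\cite{ScC} and to the all-or-nothing analysis of~\cite{RXZ}. In case (b) of Corollary~\ref{cor} the outcome is not all-or-nothing, because each signature decides the fate of its own coordinate.

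We use the inequalities of Bernstein, Efron--Stein, Harris and Sudakov--Fernique, and Gaussian concentration, in their standard forms~\cite{BLM}.

\section{Analysis of the Algorithm}\label{sec_upper}

The letters $c,C$ denote positive constants that do not depend on $N$ or $\bx$. All $o(\cdot)$ terms are uniform in $\bx$, and statements are meant for large $N$. We write $\varphi$ for the standard normal density and $D(t)=1-E\cos(ts)$.

\subsection{Probability Bounds}

\begin{lemma}\label{lem_psi}
For $0<t\le t'\le t_0$,
\begin{align}\label{eq_growth}
(t'/t)^{2\kappa}\le\frac{\psi(t')}{\psi(t)}\le(t'/t)^2,\qquad \frac\kappa3\psi(t)\le D(t)\le2\psi(t).
\end{align}
The upper bounds hold without the restriction $t'\le t_0$. For all $t,t'$ and $\bv$, and i.i.d.\ copies $s_i$ of $s$,
\begin{align}\label{eq_subadd}
\psi(t+t')\le2\psi(t)+2\psi(t'),\qquad E\min\Big\{\Big(\sum_iv_is_i\Big)^2,1\Big\}\le\Psi(\bv).
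\end{align}
\end{lemma}
\pf The function $\psi$ is locally Lipschitz on $(0,\infty)$, and $t\psi'(t)=2V(t)$ almost everywhere. Integrating $\kappa\le V/\psi\le1$ gives the first pair of bounds. The second pair follows from $z^21\{|z|\le1\}/3\le1-\cos z\le2\min\{z^2,1\}$. The first bound in (\ref{eq_subadd}) holds pointwise. For the second, bound the minimum by $(\sum_iv_is_i1\{|v_is_i|\le1\})^2+\sum_i1\{|v_is_i|>1\}$. The cross terms have mean zero by symmetry.\eop

Let $R(\ell)$ be (\ref{eq_risk}) with $L$ replaced by $\ell L$, so that $R=R(1)$.

\begin{lemma}\label{lem_energy}
\begin{enumerate}
\item[(a)] We have $cL^\kappa\le M\psi(a)\le2L$, $a\le b\le aL^C$ and $b\to0$. If $0<va\le1$, then $E\,\En(va)/L$ lies between $v^{2\kappa}$ and $v^2$.
\item[(b)] Uniformly in $\ell\in[1/2,2]$, we have $R(\ell)\asymp Ka^q$. There is a constant $A_0$ such that the supremum defining $R(\ell)$ may be restricted to $a/A_0\le u\le A_0a$.
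\item[(c)] $\lim_{\delta\to0}\limsup_{N\to\infty}R(1+\delta)/R(1-\delta)=1$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app_energy}.\eop

The next lemma describes the noise seen by one coordinate, once the others have been nearly removed. Put
\[
\Delta(z,w)=\rho(w+z)-\rho(w)-\rho(z).
\]

\begin{lemma}\label{lem_noise}
Let $w=\xi+\zeta$, where $\xi\sim N(0,1)$ and $\zeta$ is symmetric and independent of $\xi$. Suppose that $\omega:=E\min\{\zeta^2,1\}\le\Lambda^2e^{-\Lambda}$, and let $p$ be the density of $w$. The following hold uniformly in the law of $\zeta$ and in $z\in\mathbb{R}$.
\begin{enumerate}
\item[(a)] $\|p-\varphi\|_\infty\le C\omega$, and $\|p^{(k)}-\varphi^{(k)}\|_1\le C\omega$ for $k=0,1,2$.
\item[(b)] $|E\Delta(z,w)|\le o(1)\rho(z)$ and $E\Delta(z,w)^2\le6\rho(z)$.
\item[(c)] For fixed $\lambda\in(0,1)$ and large $N$, $\ E\exp\{\lambda(\rho(w)-\rho(w-z))\}\le1$.
\end{enumerate}
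\end{lemma}
\pf See Appendix~\ref{app_noise}.\eop

\subsection{Analysis of the Cosine Estimator}

Put $\nu=\min\{1/8,\psi(t_0/2)\}$. If $\Psi(\bv)\le\nu$, then $|v_i|\le t_0/2$ for all $i$. Moreover, for every $i$ and every $\varsigma\in[0,1]$,
\begin{align}\label{eq_coslower}
E\cos\Big(\sum_{l\ne i}v_ls_l+\varsigma\xi\Big)=e^{-\varsigma^2/2}\prod_{l\ne i}\left(1-D(v_l)\right)\ge e^{-1/2}(1-2\nu)\ge\frac25.
\end{align}

\begin{lemma}\label{lem_cos}
Let $\br=\bv\bS+\bxi$ for a fixed $\bv$ with $\Psi(\bv)\le\nu$, and let $0<d\le t_0$. Suppose that the grid $\mathcal{U}\subset[-t_0/2,t_0/2]$ contains a point $u_0$ with $\psi(v_i-u_0)\le\kappa\psi(d)/12$. Then
\[
\PP\left(|\hat u_i(\br,J,\mathcal{U})-v_i|>d\right)\le|\mathcal{U}|\exp\{-c|J|\psi(d)\},
\]
where $c$ depends only on $\kappa$.
\end{lemma}
\pf Take $u\in\mathcal{U}$ with $|u-v_i|>d$, and put $X_j=\cos(r_j-u_0s_{ij})-\cos(r_j-us_{ij})$. By symmetry, (\ref{eq_coslower}) and Lemma~\ref{lem_psi},
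\[
EX_j\ge\tfrac25\left\{D(v_i-u)-D(v_i-u_0)\right\}\ge\tfrac\kappa{15}\psi(v_i-u),\qquad EX_j^2\le4\psi(u-u_0)\le16\psi(v_i-u).
\]
Also $|X_j|\le2$. Bernstein's inequality gives $\PP(\sum_{j\in J}X_j\le0)\le\exp\{-c|J|\psi(d)\}$. Now sum over $u$.\eop

The iterations reuse the same measurements. This is what allows the nonzero coordinates to have arbitrary magnitudes, and it calls for a uniform version of the last argument.

\begin{lemma}\label{lem_iter}
With probability tending to one, the iterations end with $\Psi(\bx-\bx^0)\le\nu$.
\end{lemma}
\pf See Appendix~\ref{app_iter}.\eop

\begin{lemma}\label{lem_pilot}
With probability tending to one, $\tilde\bx$ vanishes outside the support of $\bx$, and
\[
\|\bx-\tilde\bx\|_\infty\le2b,\qquad\Psi(\bx-\tilde\bx)\le\Lambda^2e^{-\Lambda}.
\]
\end{lemma}
\pf The vector $\bx^0$ depends only on the measurements in $J_0$. Condition on them, on the event of Lemma~\ref{lem_iter}. For large $C_0$ we have $M\psi(h)\to0$ by (\ref{eq_growth}), so Lemma~\ref{lem_cos} applies with $J_1$, $\mathcal{U}_1$ and $d=b$. Before thresholding, all coordinates therefore have error at most $b$, except with probability $N|\mathcal{U}_1|N^{-cC_1}$. This tends to zero for large $C_1$. Thresholding at $b$ removes all zero coordinates and leaves errors of at most $2b$. Finally, $K\psi(2b)\le4C_1K\log N/n\le8C_1\Lambda e^{-\Lambda}$.\eop

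For the rest of this section we condition on the measurements in $J_0\cup J_1$, on the event of Lemma~\ref{lem_pilot}. Put $\bv=\bx-\tilde\bx$. For each $i$ the residuals have the form
\begin{align}\label{eq_res}
r_j=v_is_{ij}+w_j,\qquad j\in J_2.
\end{align}
The $w_j$ are i.i.d.\ and independent of the $s_{ij}$, and they satisfy the hypothesis of Lemma~\ref{lem_noise} by (\ref{eq_subadd}). By Lemma~\ref{lem_energy}(a), $|\mathcal{U}_2|\le L^C$. Rounding $v_i$ toward zero gives a point $u_0\in\mathcal{U}_2$ with $|v_i-u_0|\le a/L$.

\subsection{Analysis of False Positives}

Suppose $x_i=0$, so that $v_i=0$. Take $\lambda=(1+\delta/2)/(1+\delta)$. Lemma~\ref{lem_noise}(c) gives $Ee^{\lambda g_i(u)}\le1$ for every $u$. Hence $i$ is selected with probability at most $L^Ce^{-(1+\delta/2)L}$. If it is selected, it costs at most $(2b)^q$. The expected cost of all false positives is at most
\begin{align}\label{eq_fp}
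NL^Ce^{-(1+\delta/2)L}(2b)^q\le Ka^q\,L^{C'}e^{-\delta L/2}=o(Ka^q).
\end{align}

\subsection{Analysis of False Negatives}

A nonzero coordinate can be missed only if $\tilde x_i=0$, in which case $v_i=x_i$. It then costs $|x_i|^q$. By (\ref{eq_res}),
\begin{align}\label{eq_gaindec}
g_i(u_0)=\sum_{j\in J_2}\left\{\rho(z_j)+\Delta(z_j,w_j)-\rho(z_j')-\Delta(z_j',w_j)\right\},
\end{align}
where $z_j=x_is_{ij}$ and $z_j'=(x_i-u_0)s_{ij}$. Lemma~\ref{lem_energy}(a) gives $\sum_jE\rho(z_j')\le L^{1-2\kappa}=o(L)$. Fix a large constant $A$.

\medskip\noindent\textbf{Case 1: $|x_i|>Aa$.} By Lemma~\ref{lem_noise}(b) and Lemma~\ref{lem_energy}(a), $Eg_i(u_0)\ge E\,\En(x_i)/2\ge4L$. The summands in (\ref{eq_gain}) are bounded by $\Lambda$. Since $\rho$ is $T$-Lipschitz, their squares are at most $4\Lambda\rho(u_0s_{ij})\le4\Lambda\rho(z_j)$. Bernstein's inequality and $\Lambda=O(L)$ give
\[
\PP(i\text{ is missed})\le\exp\{-cE\,\En(x_i)/\Lambda\}\le\exp\{-c'(|x_i|/a)^{2\kappa}\}.
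\]
The expected cost of these coordinates is at most
\begin{align}\label{eq_fn1}
Ka^q\,\sup_{v\ge A}\ v^qe^{-c'v^{2\kappa}}.
\end{align}

\noindent\textbf{Case 2: $|x_i|\le Aa$.} Now $E\,\En(x_i)\le A^2L$. By Lemma~\ref{lem_noise}(b), the two sums of $\Delta$ terms in (\ref{eq_gaindec}) have mean $o(L)$ and variance $O(L)$. Hence
\begin{align}\label{eq_fn2}
\PP\Big(i\text{ is missed and }\sum_{j\in J_2}\rho(x_is_{ij})\ge(1+3\delta/2)L\Big)=o(1).
\end{align}

\subsection{Reconstruction Error}

\noindent\textbf{Proof of Theorem~\ref{thm_main}(i):} First consider the selected nonzero coordinates. Apply Lemma~\ref{lem_cos} with $J_2$, $\mathcal{U}_2$ and $d=aL^{-\kappa/4}$. Its hypothesis holds because $a/L=o(d)$. Since $M\psi(d)\ge L^{-\kappa/2}M\psi(a)\ge cL^{\kappa/2}$,
\[
E|\hat u_i-v_i|^q\le d^q+(4b)^qL^C\exp\{-cL^{\kappa/2}\}=o(a^q).
\]
So these coordinates have expected cost $o(Ka^q)$.

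Now remove the conditioning. If $|x_i|\le Aa$, the measurements in $J_0\cup J_1$ contribute at most $2A^2L/\Lambda=o(L)$ to the mean of $\En_i(x_i)$. Together with (\ref{eq_fn2}), this shows that the cost of Case 2 on the event of Lemma~\ref{lem_pilot} is at most
\[
\sum_{i:\ 0<|x_i|\le Aa}|x_i|^q\,1\{\En_i(x_i)<(1+2\delta)L\}
\]
plus a nonnegative remainder of mean $o(Ka^q)$. The sum has at most $K$ independent terms, each at most $(Aa)^q$, and its mean is at most $R(1+2\delta)$. Since $K\to\infty$, it is at most $R(1+2\delta)+o_P(Ka^q)$.

By Lemma~\ref{lem_energy}(c), choose $\delta$ so that $R(1+2\delta)\le(1+\epsilon/2)R$. Recall that $R\asymp Ka^q$. By (\ref{eq_fp}), (\ref{eq_fn1}) and Markov's inequality, the upper limit of the probability in the theorem is at most $(C/\epsilon)\sup_{v\ge A}v^qe^{-c'v^{2\kappa}}$. The algorithm does not depend on $A$, so we may let $A\to\infty$.\eop

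\section{Analysis of the Lower Bound}\label{sec_lower}

Fix a small $\delta>0$. By Lemma~\ref{lem_energy}(b), choose $u\in[a/A_0,A_0a]$ such that
\begin{align}\label{eq_choice}
Ku^q\pi\ge(1-\delta)R(1-\delta),\qquad\text{where }\ \pi=\PP\left(\En(u)<(1-\delta)L\right).
\end{align}
Then $\pi\ge c$. Call coordinate $i$ {\em weak} if $\En_i(u)<(1-\delta)L$. This property is determined by $\bS$.

Form $K$ disjoint blocks of $B=\lfloor N/K\rfloor$ coordinates. In each block $t$, choose a uniform coordinate $i_t$, independently. Let $\bx$ equal $u$ on $i_1,\dots,i_K$ and zero elsewhere. We show that under this prior no estimator finds a positive fraction of the weak coordinates in the support.

\subsection{The Likelihood of a Set of Blocks}

For $U\subset\{1,\dots,K\}$, let $\br^U=\bxi+u\sum_{t\in U}\bs_{i_t}$. This is the residual when the blocks outside $U$ are known. Its entries are i.i.d.\ with a positive density $p_U$. Put
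\begin{align}\notag
F(U)=B^{|U|}\prod_{j=1}^Mp_U(r_j^U).
\end{align}

\begin{lemma}\label{lem_lik}
For every fixed $\eta>0$, with probability tending to one, all sets $U$ satisfy
\[
\Big|\log\frac{F(U)}{F(\emptyset)}-\sum_{t\in U}\left(L-\En_{i_t}(u)\right)\Big|\le\eta KL.
\]
\end{lemma}
\pf See Appendix~\ref{app_lik}.\eop

\subsection{Weak Coordinates Cannot Be Found}

\begin{lemma}\label{lem_overlap}
Let $m_i=\PP(x_i\ne0\mid\by,\bS)$. Then $E\sum_{i\text{ weak}}m_i^2=o(K)$.
\end{lemma}
\pf Give each signal $\bx'$ in the support of the prior the weight $\prod_j\varphi(y_j-(\bx'\bS)_j)$. Let $Z(U)$ be the total weight of the signals that agree with $\bx$ in all blocks outside $U$. Let $Z'(U)$ be the total weight of those that, in addition, differ from $\bx$ in every block of $U$. We compare both with $F(U)$.

Given $\bx$, $\bxi$ and the signatures of the support, the other signatures are still i.i.d. The conditional mean of $Z'(U)$ is therefore $(B-1)^{|U|}\prod_jp_U(r_j^U)\le F(U)$. Hence $\PP(Z'(U)>4^KF(U))\le4^{-K}$.

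Next consider the joint law of $\br^U$ and all the signatures in the blocks of $U$. Its density with respect to the product of its two marginals, evaluated at the realized values, is $Z(U)/F(U)$. Under any law, its own density ratio is below $4^{-K}$ with probability at most $4^{-K}$. Hence $\PP(Z(U)<4^{-K}F(U))\le4^{-K}$.

There are $2^K$ sets. So with probability tending to one, $Z'(U)\le4^KF(U)$ and $Z(U)\ge4^{-K}F(U)$ for all $U$ at once. In particular the second bound holds for the random set $U_*=\{t:\En_{i_t}(u)<L\}$.

Let $\bx'$ be drawn from the posterior, independently of $\bx$ given the data. The posterior probability that it differs from $\bx$ exactly in the blocks of $U$ is at most
\[
Z'(U)/Z(U_*)\le16^KF(U)/F(U_*).
\]
Fix $\gamma>0$, and suppose that $U$ omits at least $\gamma K$ blocks whose true coordinate is weak. Then
\[
\sum_{t\in U_*}(L-\En_{i_t}(u))-\sum_{t\in U}(L-\En_{i_t}(u))\ge\delta\gamma KL.
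\]
By Lemma~\ref{lem_lik} with $\eta=\delta\gamma/4$, all such sets together have posterior probability at most $32^Ke^{-\delta\gamma KL/2}\to0$.

Thus the number of weak coordinates common to the supports of $\bx$ and $\bx'$ is $o_P(K)$. It is at most $K$, so its mean is $o(K)$. Its conditional mean given the data is $\sum_{i\text{ weak}}m_i^2$.\eop

\noindent\textbf{Proof of Theorem~\ref{thm_main}(ii):} Fix $\gamma\in(0,1)$. For an estimator $\hat\bx$, let $H=\{i:|\hat x_i|>\gamma u\}$. If $|H|>K+K\gamma^{-q}$, the zero coordinates in $H$ already cost more than $Ku^q$.

On the opposite event, consider the number of weak coordinates of the support that lie in $H$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem_overlap}, its mean over that event is at most
\[
\left(K+K\gamma^{-q}\right)^{1/2}\Big(E\sum_{i\text{ weak}}m_i^2\Big)^{1/2}=o(K),
\]
uniformly in the estimator. The support has $(\pi+o_P(1))K$ weak coordinates, and each one outside $H$ costs at least $(1-\gamma)^qu^q$. In both cases the loss is at least $(1-\gamma)^{q+1}Ku^q\pi$ with probability tending to one. By (\ref{eq_choice}) and Lemma~\ref{lem_energy}(c), this exceeds $(1-\epsilon)R$ when $\gamma$ and $\delta$ are small. The supremum over $\bx$ is at least the average over the prior.\eop

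\section{Exact Support Recovery}

In this section $K\ge N^{c_0}$. Let $\lambda$ be a maximizer in (\ref{eq_ustar}) at $u=u_*$, and put $\beta=\lambda(1-\lambda)/2$. Thus
\begin{align}\label{eq_balance}
MG\big(u_*\sqrt{2\beta}\big)=\log K+\lambda L.
\end{align}
We have $\psi(t)/3\le1-e^{-G(t)}\le\psi(t)$, so $G\asymp\psi$ near zero. Evaluating the expression in (\ref{eq_ustar}) at $1/2$ gives $MG(u_*/2)\le\log N$. Also, (\ref{eq_balance}) is at least $c_0\log N$. With (\ref{eq_growth}), these two facts yield
\begin{align}\label{eq_facts}
M\psi(u_*)\asymp L,\qquad u_*\to0,\qquad\beta\ge c.
\end{align}

\subsection{Recovery Above the Threshold}

\noindent\textbf{Proof of Theorem~\ref{thm_exact}(i):} Put $u=(1+\epsilon)u_*$. For $t\le t_0$,
\[
G((1+\epsilon)t)-G(t)\ge E\left(e^{-t^2s^2/2}-e^{-(1+\epsilon)^2t^2s^2/2}\right)\ge c\epsilon V(t)\ge c\epsilon\kappa\psi(t).
\]
By (\ref{eq_balance}) and (\ref{eq_facts}), there is a constant $c_\epsilon>0$ with
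\begin{align}\label{eq_slack}
MG\big(u\sqrt{2\beta}\big)\ge\log K+\lambda L+2c_\epsilon L.
\end{align}

Write $[t]_A$ for the point of $[-A,A]$ nearest to $t$. Compute the pilot $\tilde\bx$ and $\br=\by-\tilde\bx\bS$ as in Alg.~\ref{alg}. For large constants $A$ and $A'$, put
\[
z_{ij}=[us_{ij}]_A,\qquad g_i^\pm=\sum_{j\in J_2}\left\{\pm z_{ij}[r_j]_{A'}-z_{ij}^2/2\right\}.
\]
Select $i$ if $\tilde x_i\ne0$ or $\max\{g_i^+,g_i^-\}\ge L$. We condition as in (\ref{eq_res}).

Fix $A$ and $\eta>0$. We claim that if $A'$ and then $N$ are large, then
\begin{align}\label{eq_mgf}
E\exp\left\{\mu z[w+\iota z]_{A'}\right\}\le\exp\left\{\mu\iota z^2+\mu^2z^2/2\right\}+\eta z^2
\end{align}
for all $|z|\le A$, $|\mu|\le1$ and $\iota\in\{0,1\}$. The left side equals $\int e^{\mu z[t]_{A'}}p(t-\iota z)\,dt$. Both it and the exponential on the right are even in $z$ and equal $1$ at $z=0$. By Lemma~\ref{lem_noise}(a), replacing $p$ by $\varphi$ changes the second $z$-derivative of the integral by $o(1)$, uniformly. After this replacement, the second derivative converges uniformly to that of the exponential as $A'\to\infty$, by dominated convergence. Taylor's theorem proves (\ref{eq_mgf}).

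If $x_i=0$, use (\ref{eq_mgf}) with $\iota=0$ and $\mu=\pm(1-\lambda)$ to bound $Ee^{(1-\lambda)g_i^\pm}$. If $x_i\ge u$ and $\tilde x_i=0$, then $z_{ij}[r_j]_{A'}\ge z_{ij}[w_j+z_{ij}]_{A'}$ by monotonicity. In that case use (\ref{eq_mgf}) with $\iota=1$ and $\mu=-\lambda$ to bound $Ee^{-\lambda g_i^+}$. Negative $x_i$ are handled by $g_i^-$. In each case, one measurement contributes a factor of at most
\[
Ee^{-\beta z_{ij}^2}+\eta e^{A^2}Ez_{ij}^2\le e^{-G(u\sqrt{2\beta})}+\left(A^{-2\kappa}+\eta A^2e^{A^2}\right)\psi(u).
\]
Here we used $\PP(|us|>A)\le\psi(u/A)\le A^{-2\kappa}\psi(u)$.

Choose $A$ large and then $\eta$ small. By (\ref{eq_facts}), (\ref{eq_slack}) and $|J_2|\sim M$, the product of these factors is at most $K^{-1}e^{-\lambda L-c_\epsilon L}$. By Markov's inequality, the expected number of false positives and false negatives is at most
\[
\left(2Ne^{-(1-\lambda)L}+Ke^{\lambda L}\right)K^{-1}e^{-\lambda L-c_\epsilon L}=3e^{-c_\epsilon L}\to0.
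\]
\eop

\subsection{Failure Below the Threshold}

\noindent\textbf{Proof of Theorem~\ref{thm_exact}(ii):} Let $\bx$ equal $(1-\epsilon)u_*$ on a uniformly random set of $K$ coordinates, and zero elsewhere. Under this prior, maximum likelihood has the largest probability of exact recovery. So it suffices to show that, with probability tending to one, exchanging one true coordinate for one false coordinate increases the likelihood.

Put $\bz_i=u_*\bs_i$ and $Q=\|\bz_i\|^2$. Fix a small $\eta>0$. Constants $C$ below do not depend on $\eta$.

\medskip\noindent{\em Step 1: the critical energy.} By (\ref{eq_balance}), $Ee^{-\beta Q}=K^{-1}e^{-\lambda L}$. Tilt the law of $\bz_i$ by $e^{-\beta Q}$, which keeps its entries independent, and let $Q_*$ be the tilted mean of $Q$. Since $\lambda$ is an interior maximizer in (\ref{eq_ustar}), differentiation gives $(1-2\lambda)Q_*/2=L$. In particular $Q_*\ge2L$. Because $(z^2+z^4)e^{-\beta z^2}\le C\min\{z^2,1\}$, the tilted mean and variance of $Q$ are both $O(L)$. Put $p_*=e^{\beta Q_*}Ee^{-\beta Q}$. Then
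\begin{align}\label{eq_counts}
\log(Kp_*)=\lambda^2Q_*/2,\qquad\log(Np_*)=(1-\lambda)^2Q_*/2.
\end{align}
Chebyshev's inequality under the tilted law, and Markov's inequality under the original law, give
\[
\PP(Q\le Q_*+\eta L)\ge\tfrac12p_*e^{-\beta\eta L},\qquad\PP(Q\le Q_*-2\eta L/\beta)\le p_*e^{-2\eta L}.
\]

\noindent{\em Step 2: many coordinates have this energy.} Choose a constant $A$ so large that
\[
\PP(\|\bz_i\|_\infty\le A)\ge\left(1-A^{-2\kappa}\psi(u_*)\right)^M\ge e^{-\eta L}.
\]
Call $i$ {\em critical} if $\|\bz_i\|_\infty\le A$ and $|Q-Q_*|\le2\eta L/\beta$. The events $\{\|\bz_i\|_\infty\le A\}$ and $\{Q\le Q_*+\eta L\}$ are both decreasing in the $|s_{ij}|$, so they are positively correlated by Harris's inequality. With Step 1 and $\beta\le1/8$, this shows that a coordinate is critical with probability at least $p_*e^{-2\eta L}$. Signatures are independent. By (\ref{eq_counts}), with probability tending to one, the numbers $n_1$ and $n_0$ of critical coordinates inside and outside the support satisfy
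\[
\log n_1\ge\lambda^2Q_*/2-3\eta L,\qquad\log n_0\ge(1-\lambda)^2Q_*/2-3\eta L.
\]

\noindent{\em Step 3: their signatures are nearly orthogonal.} Condition on a critical $\bz_i$, and let $l\ne i$. The sum $\sum_jz_{ij}z_{lj}1\{|z_{lj}|\le A\}$ has independent symmetric terms bounded by $A^2$. Its variance is at most $CLA^2\psi(u_*)=O(L^2/M)=o(1)$. Its moment generating function at any fixed $t$ is therefore $1+o(1)$, and its magnitude exceeds $\eta L$ with probability at most $4e^{-t\eta L}$. Choose $t$ with $t\eta L\ge3\log N$. With probability tending to one, $|\langle\bz_i,\bz_l\rangle|\le\eta L$ for all distinct critical $i,l$.

\medskip\noindent{\em Step 4: the exchange.} Given the design, the variables $X_i=\langle\bz_i,\bxi\rangle$ are jointly Gaussian. For distinct critical $i,l$ they have variance $O(L)$ and satisfy $E(X_i-X_l)^2\ge2(Q_*-C\eta L)$. Compare them with independent variables by the Sudakov--Fernique inequality, and use Gaussian concentration. The maximum over $n'\to\infty$ critical coordinates is then at least $(1-o(1))\sqrt{2(Q_*-C\eta L)\log n'}-O_P(\sqrt L)$. So with probability tending to one there are critical coordinates, $i$ in the support and $l$ outside it, with
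\[
-X_i\ge\lambda Q_*-C\eta L,\qquad X_l\ge(1-\lambda)Q_*-C\eta L.
\]
Exchanging $i$ for $l$ changes the log-likelihood by
\[
(1-\epsilon)(X_l-X_i)-\tfrac12(1-\epsilon)^2\|\bz_l-\bz_i\|^2\ge\epsilon(1-\epsilon)Q_*-C\eta L.
\]
This is positive for small $\eta$, because $Q_*\ge2L$.\eop

\section{Future Work}

The theorems leave the following cases open.
\begin{enumerate}
\item \textbf{Designs that change with $N$.} The law of $s$ is fixed here. The limit $\alpha\to0$ taken together with $N$, and the very sparse projections suggested in~\cite{LZ}, are not covered.
\item \textbf{Fewer measurements.} We need $M/(K\log N)\to\infty$. The experiments in~\cite{LZ} take $M$ of order $K\log N$ or less, where the constants may differ.
\item \textbf{Adaptation and speed.} The algorithms use $K$, $\sigma$ and the law of $s$. Their grids were chosen to simplify the proofs, and we have not tested them numerically.
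\end{enumerate}

\section{Conclusion}

For symmetric i.i.d.\ designs satisfying (\ref{eq_F}), with Gaussian noise and in the regime (\ref{eq_R}), the minimax error of sparse recovery is given by the single formula (\ref{eq_risk}), and it is attained in polynomial time. When also $K\ge N^{c_0}$, the same is true of the threshold (\ref{eq_ustar}) for exact support recovery. Finite variance reproduces the Gaussian constants. For stable designs the error has the factor $M^{-1/\alpha}$, and its remaining factors reflect the fact that one measurement supplies at most about $\log(M/(K\log N))$ nats toward locating a coordinate.

\appendix

\section{Proof of Lemma~\ref{lem_energy}}\label{app_energy}

\noindent(a) Since $\psi(a/T)=L/(M\Lambda)$, we have $\psi(a)\le T^2\psi(a/T)=2L/M\to0$. Also $\psi(b)=C_1\log N/n\to0$. Hence $a,b\to0$, and (\ref{eq_growth}) applies. It gives $M\psi(a)\ge T^{2\kappa}L/\Lambda\ge cL^\kappa$, because $\Lambda=O(L)$. Next, $\psi(b)\ge C_1\Lambda L/M\ge\psi(a)$, so $b\ge a$. Moreover $\psi(b)/\psi(a/T)\le C\Lambda^2$, so $b\le aL^C$. The last assertion follows from $E\,\En(u)=M\Lambda\psi(u/T)$ and $1/T\le t_0$.

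\medskip\noindent(b) The variable $\En(va)/\Lambda$ is a sum of independent variables in $[0,1]$. If $v^{2\kappa}\ge4$ and $va\le1$, its mean is at least $v^{2\kappa}L/\Lambda$, and the Chernoff bound gives
\[
\PP(\En(va)<2L)\le\exp\{-v^{2\kappa}L/(8\Lambda)\}\le\exp\{-cv^{2\kappa}\}.
\]
If $v^{2\kappa}=1/4$, Markov's inequality gives $\PP(\En(va)<L/2)\ge1/2$. Thus $v^q\PP(\En(va)<\ell L)$ is bounded, is at least a positive constant at one fixed $v$, and is uniformly small when $v$ is small or large. This proves (b).

\medskip\noindent(c) Fix $\gamma\in(0,1)$, and let $a/A_0\le u\le A_0a$. For a constant $k\le1/A_0$ put
\[
Y=\sum_{j=1}^M\left(\frac{us_j}{kT}\right)^21\{|us_j|\le kT\}.
\]
Its terms are independent and lie in $[0,1]$. By (\ref{eq_kappa}) and (\ref{eq_growth}), its mean is $MV(u/(kT))\ge\kappa(A_0k)^{-2\kappa}L/\Lambda$. Since $L/\Lambda\ge c$, Chebyshev's inequality gives $\PP(Y<L/\Lambda)\le\gamma$ for a small $k=k(\gamma)$.

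The measurements counted in $Y$ are below the cap, so $\En(u)-\En((1-\gamma)u)\ge\gamma k^2\Lambda Y$. If $2\delta\le\gamma k^2$, it follows that
\[
\PP\left(\En((1-\gamma)u)<(1-\delta)L\right)\ge\PP\left(\En(u)<(1+\delta)L\right)-\gamma.
\]
Therefore $R(1-\delta)\ge(1-\gamma)^qR(1+\delta)-\gamma K(A_0a)^q$. Now use (b) and let $\gamma\to0$.\eop

\section{Proof of Lemma~\ref{lem_noise}}\label{app_noise}

\noindent(a) By the symmetry of $\zeta$,
\begin{align}\label{eq_second}
p(t)-\varphi(t)=E\left\{\tfrac12\varphi(t+\zeta)+\tfrac12\varphi(t-\zeta)-\varphi(t)\right\}.
\end{align}
The expression in braces and its first two $t$-derivatives have $L^1$ and $L^\infty$ norms at most $C\min\{\zeta^2,1\}$.

\medskip\noindent(b) Write $|t|_T=\min\{|t|,T\}$, so that $\rho(t)=|t|_T^2/2$. The function $|\cdot|_T$ satisfies the triangle inequality. Hence $|w+z|_T$ lies between $\big||w|_T-|z|_T\big|$ and $|w|_T+|z|_T$, and
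\begin{align}\label{eq_Delta}
|\Delta(z,w)|\le|w|_T\,|z|_T.
\end{align}
Also $E|w|_T^2\le2+2T^2\omega\le3$. This proves the bound on $E\Delta^2$. For $|z|\ge T/2$ it also gives $|E\Delta|\le2|z|_T\le8\rho(z)/T$.

For $|z|<T/2$, note that $z\mapsto E\rho(w+z)$ is even, with second derivative
\[
\PP(|w+z|<T)-Tp(T-z)-Tp(T+z).
\]
By (a), this is $1+o(1)$ uniformly on $|z|<T/2$. So $E\rho(w+z)-E\rho(w)=(1+o(1))z^2/2$ there.

\medskip\noindent(c) The expectation equals the convolution $H(z)=(f*k)(z)$, where $f=pe^{\lambda\rho}$ and $k=e^{-\lambda\rho}$. Put $f_0(t)=\varphi(t)e^{\lambda t^2/2}$ and $k_0(t)=e^{-\lambda t^2/2}$. Then
\[
H_0(z):=(f_0*k_0)(z)=e^{-\lambda(1-\lambda)z^2/2}.
\]
The functions $k$ and $k_0$ agree on $[-T,T]$, and $\|k-k_0\|_\infty+\|k'-k_0'\|_\infty\to0$. Next,
\[
f-f_0=(p-\varphi)e^{\lambda\rho}+\varphi\,(e^{\lambda\rho}-e^{\lambda t^2/2}).
\]
The first term and its derivative have $L^1$ norm at most $C\omega(1+T)e^{\lambda\Lambda}$, which tends to zero because $\lambda<1$. The second term and its derivative vanish on $(-T,T)$ and are bounded by $C(1+|t|)e^{-(1-\lambda)t^2/2}$. Hence $\|f-f_0\|_1+\|f'-f_0'\|_1\to0$.

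Since $H''=f'*k'$, both $H-H_0$ and $H''-H_0''$ tend to zero uniformly. The functions $H$ and $H_0$ are even and equal $1$ at zero. Thus $H(z)\le H_0(z)+o(1)\min\{z^2,1\}$, which is at most $1$ for large $N$.\eop

\section{Proof of Lemma~\ref{lem_iter}}\label{app_iter}

\noindent{\em A uniform inequality.} Let $\mathcal{C}$ be the set of triples $(\bv,\be,\varsigma)$ with the following properties. The vectors $\bv$ and $\be$ each have at most $2K$ nonzero entries, all in $[-t_0,t_0]$. Further, $\Psi(\bv)\le\nu$, $\Psi(\be)\le2$ and $0\le\varsigma\le1$. For such a triple put $r_j=\sum_lv_ls_{lj}+\varsigma\xi_j$ and
\[
X_j=\sum_i\left\{\cos(r_j-v_is_{ij})-\cos(r_j-(v_i+e_i)s_{ij})\right\},\qquad\bar X=\frac1n\sum_{j\in J_0}X_j.
\]
We claim that, with probability tending to one,
\begin{align}\label{eq_unif}
\bar X\ge\frac\kappa{15}\Psi(\be)-o(1)\qquad\text{for all triples in }\mathcal{C}.
\end{align}

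For a fixed triple, (\ref{eq_coslower}) and (\ref{eq_growth}) give $EX_j\ge\frac25\sum_iD(e_i)\ge\frac{2\kappa}{15}\Psi(\be)$. Writing the cosines as real parts, we get
\[
|X_j|\le\Big|\sum_i\big(e^{\sqrt{-1}\,v_is_{ij}}-1\big)\Big|+\Big|\sum_i\big(e^{\sqrt{-1}\,(v_i+e_i)s_{ij}}-1\big)\Big|.
\]
Each sum has independent terms bounded by $2$. A term with coefficient $t$ has mean $-D(t)$ and second moment at most $4\psi(t)$, and $\Psi(\bv+\be)\le6$. Therefore $Ee^{|X_j|}\le C$. By Bernstein's inequality, $\PP(\bar X<EX_j-\eta)\le e^{-cn\eta^2}$ for $0<\eta\le1$.

There are $e^{O(K\log N)}$ triples in $\mathcal{C}$ whose entries are all multiples of $h$. Since $n/(K\log N)\to\infty$, we may take $\eta=(K\log N/n)^{1/4}$ and a union bound over these triples.

We have $\PP(|s|>t)\le\psi(1/t)\le Ct^{-2\kappa}$. So for a constant $C_2$, with probability tending to one, all $|s_{ij}|$ and $|\xi_j|$ are at most $N^{C_2}$. Round a general triple toward zero to multiples of $h$. The rounded triple $(\bv',\be',\varsigma')$ lies in $\mathcal{C}$. Rounding changes $\bar X$ by $O(K^2hN^{C_2})$, and $\Psi(\be)\le2\Psi(\be')+4K\psi(h)$. Both error terms tend to zero for large $C_0$. This proves (\ref{eq_unif}).

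\medskip\noindent{\em The invariant.} We show that $\Psi((\bx-\bx^0)/\theta)\le\nu$ before and after every iteration.

Choose $c_1>0$ with $\PP(|s|\ge c_1)>0$. By symmetry, each $|y_j|$ is at least $c_1\|\bx\|_\infty$ with probability at least $\PP(|s|\ge c_1)/2$. So with probability tending to one, the initial $\theta$ is at least $c_1\|\bx\|_\infty/h$. Then $\Psi(\bx/\theta)\le K\psi(h/c_1)\le\nu$.

Suppose that the invariant holds and $\theta\ge1$. Put $\bv=(\bx-\bx^0)/\theta$, $\varsigma=1/\theta$ and $e_i=\hat u_i-v_i$. Then $\bv$ has at most $2K$ nonzero entries, and $|e_i|\le t_0$. We claim that
\begin{align}\label{eq_sets}
\sum_{i\in I}\psi(e_i)\le\nu/12\qquad\text{whenever }|I|\le2K.
\end{align}
Otherwise, since $\psi\le1$, some such $I$ has a sum in $(\nu/12,2]$. Let $\be$ be the restriction of $(e_i)$ to $I$, so that $(\bv,\be,\varsigma)\in\mathcal{C}$. Each $\hat u_i$ maximizes (\ref{eq_cos}) over a grid containing a point within $h$ of $v_i$. Hence $\bar X\le2KhN^{C_2}=o(1)$, which contradicts (\ref{eq_unif}).

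Before thresholding, the new iterate divided by $\theta$ has entries $x_i/\theta+e_i$. A kept coordinate has scaled error $|e_i|$. Match each discarded coordinate $i$ of the support with a distinct kept coordinate $l$ outside the support. Then $|x_i/\theta+e_i|\le|e_l|$, so $\psi(x_i/\theta)\le2\psi(e_i)+2\psi(e_l)$. Apply (\ref{eq_sets}) to the union of the support and the kept set. The new iterate satisfies $\Psi((\bx-\bx^0)/\theta)\le3\cdot\nu/12$. Halving $\theta$ multiplies this by at most $4$, which restores the invariant.

The iterations stop with $\theta<1$, so $\Psi(\bx-\bx^0)\le\nu$.\eop

\section{Proof of Lemma~\ref{lem_lik}}\label{app_lik}

Fix $U$. We prove two estimates, each of which fails with probability $o(2^{-K})$, uniformly in $U$:
\begin{align}
&\Big|\sum_j\left\{\log p_U(r_j^U)+\rho(r_j^U)-\log\varphi(0)\right\}\Big|\le\eta KL,\label{eq_D1}\\
&\Big|\sum_j\left\{\rho(r_j^U)-\rho(\xi_j)\right\}-\sum_{t\in U}\En_{i_t}(u)\Big|\le\eta KL.\label{eq_D2}
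\end{align}
Since $\log B=L+O(1)$, a union bound then proves the lemma with $4\eta$ in place of $\eta$.

Write one entry of $\br^U$ as $w=\xi+\zeta$, where $\zeta=\sum_{t\in U}z_t$ and the $z_t$ are i.i.d.\ copies of $us$. Write $p=p_U$. Since $u\le A_0a$, Lemmas~\ref{lem_psi} and~\ref{lem_energy} give
\begin{align}\label{eq_small}
\omega\le K\psi(u)\le Ce^{-\Lambda},\qquad KE\rho(us)\le Ce^{-\Lambda},\qquad\PP(|\zeta|>vT)\le\frac{Ce^{-\Lambda}}{v^{2\kappa}\Lambda}\quad(v\ge1/4).
\end{align}
For the last bound we used $\PP(|\zeta|>vT)\le K\psi(u/(vT))$. Note also that $Me^{-\Lambda}=K\log N\asymp KL$.

\medskip\noindent{\em Proof of (\ref{eq_D1}).} Put $\bar\varphi=\varphi(0)e^{-\rho}$. This function equals $\varphi$ on $[-T,T]$ and is constant outside. We show that, with $\gamma=\kappa/3$,
\begin{align}\label{eq_two}
E\frac{p(w)}{\bar\varphi(w)}\le1+o(e^{-\Lambda}),\qquad E\left(\frac{\bar\varphi(w)}{p(w)}\right)^\gamma\le1+o(e^{-\Lambda}).
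\end{align}
By Markov's inequality, (\ref{eq_D1}) then fails with probability at most $2\exp\{-\gamma\eta KL+o(KL)\}$, which is $o(2^{-K})$.

Let $f=p-\varphi$. Splitting (\ref{eq_second}) according to whether $|\zeta|\le T/4$, we get
\begin{align}\label{eq_ftail}
\int_{|t|>T/2}|f|\le C\omega\int_{|t|>T/4}(\varphi+|\varphi''|)+2\PP(|\zeta|>T/4)\le Ce^{-\Lambda}/\Lambda.
\end{align}
Since $\int f=0$, the first expectation in (\ref{eq_two}) equals
\[
\int\frac{\varphi^2}{\bar\varphi}-2\int f\Big(1-\frac\varphi{\bar\varphi}\Big)+\int\frac{f^2}{\bar\varphi}.
\]
The first term is at most $1$. Since $-f\le\varphi$, the second is at most $2\PP(|\xi|>T)\le Ce^{-\Lambda}/T$. In the third, the region $|t|\le T/2$ contributes at most $C\omega^2e^{\Lambda/4}$ by Lemma~\ref{lem_noise}(a). Elsewhere $|f|/\bar\varphi\le C\omega e^\Lambda\le C$, and (\ref{eq_ftail}) applies. This proves the first bound in (\ref{eq_two}).

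The second expectation is $\int p^{1-\gamma}\bar\varphi^\gamma$. The interval $[-T,T]$ contributes at most $1$, by H\"older's inequality. For every integer $k\ge0$,
\[
\PP(|w|>2^kT)\le C2^{-2\kappa k}e^{-\Lambda}/T.
\]
For $k=0$ this follows from (\ref{eq_ftail}). For $k\ge1$ it follows from (\ref{eq_small}), because $|\xi|$ or $|\zeta|$ must exceed $2^{k-1}T$. Apply H\"older's inequality on each set $\{2^kT<|t|\le2^{k+1}T\}$. The region $|t|>T$ contributes at most
\[
e^{-\gamma\Lambda}\sum_{k\ge0}\left(C2^{-2\kappa k}e^{-\Lambda}/T\right)^{1-\gamma}(2^{k+1}T)^\gamma\le Ce^{-\Lambda}T^{-1/3}.
\]
This proves the second bound in (\ref{eq_two}).

\medskip\noindent{\em Proof of (\ref{eq_D2}).} The expression inside the absolute value is a sum of $M$ independent copies of
\[
X=\rho(\xi+\zeta)-\rho(\xi)-Y,\qquad Y=\sum_{t\in U}\rho(z_t).
\]
Adding the $z_t$ one at a time gives $X=\sum_{t\in U}\Delta(z_t,\ \xi+\sum_{t'\in U,\,t'<t}z_{t'})$. By Lemma~\ref{lem_noise}(b) and (\ref{eq_small}), $|EX|=o(e^{-\Lambda})$.

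Setting $z_t$ to zero changes $X$ by $\Delta(z_t,w-z_t)$, and setting $\xi$ to zero changes it by $\Delta(\zeta,\xi)$. By (\ref{eq_subadd}), $E\rho(\zeta)\le KE\rho(us)$. So the Efron--Stein inequality and Lemma~\ref{lem_noise}(b) give $EX^2\le Ce^{-\Lambda}$.

Let $\mu=2/(\eta L)$, so that $\mu\Lambda$ is bounded. We have $|X|\le\Lambda+Y$. The variable $Y/\Lambda$ is a sum of independent variables in $[0,1]$ with mean at most $Ce^{-\Lambda}$. The Chernoff bound therefore gives $\PP(Y>k\Lambda)\le(Ce^{-\Lambda})^k$ for integers $k\ge1$. With constants that may depend on $\eta$,
\[
E\left(X^2e^{\mu|X|}\right)\le e^{4\mu\Lambda}EX^2+\sum_{k\ge3}(k+2)^2\Lambda^2e^{(k+2)\mu\Lambda}(Ce^{-\Lambda})^k\le C'e^{-\Lambda}.
\]
From $e^y\le1+y+y^2e^{|y|}$ we obtain
\[
\left(Ee^{\pm\mu X}\right)^M\le\exp\left\{\left(o(\mu)+C'\mu^2\right)Me^{-\Lambda}\right\}=e^{o(K)}.
\]
Hence (\ref{eq_D2}) fails with probability at most $2e^{-2K+o(K)}=o(2^{-K})$.\eop

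\section{Proof of Corollary~\ref{cor}}\label{app_cor}

By Lemma~\ref{lem_energy}(b), only amplitudes $u\asymp a$ matter for $R$. Also, $\PP(\En(u)<L)$ is nonincreasing in $u$.

\medskip\noindent(a) Here $\psi(t)\sim t^2$, so $a^2\sim2L/M$. By the law of large numbers and $T/a\to\infty$, $\En(va)/L\to v^2$ in probability. So the probability in (\ref{eq_risk}) tends to $1$ for $v<1$ and to $0$ for $v>1$, and $R\sim Ka^q$. Next, $G(t)\sim t^2/2$ and $u_*\to0$. Thus (\ref{eq_ustar}) gives
\[
\frac{Mu_*^2}2\sim\min_{0<\lambda<1}\left\{\frac{\log K}\lambda+\frac{\log N}{1-\lambda}\right\}=\left(\sqrt{\log K}+\sqrt{\log N}\right)^2.
\]

\noindent(b) Under (\ref{eq_tail}), $\psi(t)=\int_0^12y\,\PP(|s|>y/t)\,dy\sim2c_st^\alpha/(2-\alpha)$. Therefore
\begin{align}\label{eq_a}
a\sim\sqrt{2\Lambda}\left(\frac{(2-\alpha)L}{2c_sM\Lambda}\right)^{1/\alpha}.
\end{align}
If $\Lambda/L\to\tau>0$, we may take $u=v\sqrt{2L}(c_sM)^{-1/\alpha}$ with $v$ in a compact subset of $(0,\infty)$. Put $X=\rho(us)/L$. For $t>0$, dominated convergence gives
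\[
M\,E(1-e^{-tX})=\int_0^{\Lambda/L}te^{-ty}M\,\PP(X>y)\,dy\ \to\ \int_0^\tau te^{-ty}v^\alpha y^{-\alpha/2}\,dy.
\]
The limit is the Laplace exponent of $\sum_m\min\{v^2\Gamma_m^{-2/\alpha},\tau\}$. So $\En(u)/L$ converges in law to this series. The series has no atoms, because its L\'evy measure is infinite, and it is continuous in $v$. The probabilities in (\ref{eq_risk}) therefore converge, uniformly on compact sets by monotonicity. Since the compact set can be taken arbitrarily large, this proves (b).

\medskip\noindent(c) The variance of $\En(va)$ is at most $\Lambda E\,\En(va)=o(L^2)$, and $E\,\En(va)/L\to v^\alpha$. As in (a), $R\sim Ka^q$. Now use (\ref{eq_a}).

\medskip\noindent(d) The variable $s^2$ has tail $c_st^{-\alpha/2}$, so $G(t)\sim c_s\Gamma(1-\alpha/2)(t^2/2)^{\alpha/2}$ as $t\to0$. Insert this in (\ref{eq_ustar}), using $u_*\to0$.\eop

\end{document}
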